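\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\DK}{\mathrm{D}K}
\newcommand{\hth}{\hat\theta}
\newcommand{\hK}{\hat K}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Exact Minimal Regret and the Price of Epochs\\ in Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online Linear Quadratic Control with Gaussian noise when one of the system matrices $A$, $B$ is known. Jedra and Proutiere obtained logarithmic expected regret in this setting, with a controller that may be updated in every round. We determine how far their bounds can be improved. The minimal expected regret is $(c_\star+o(1))\log T$ for an explicit constant $c_\star$. Certainty equivalence attains it, and no algorithm does better outside a Lebesgue-null set of systems. The worst-case order of $c_\star$ in the state and input dimensions is $d_x\min(d_x,d_u)$. The scaling $d_x(d_x+d_u)$, conjectured to be optimal when $A$ is known, is therefore optimal only if $d_u$ is proportional to $d_x$.

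We also determine what frequent updates are worth. Epochs of doubling length multiply the minimal regret by exactly $1/\log 2\approx1.443$. When $\beta\log T$ updates may be placed at data-dependent times, the best constant is the value of an optimal stopping problem for an unstable Ornstein--Uhlenbeck process. If $c_\star>0$, this value exceeds $c_\star$ for every $\beta$. Hence $\omega(\log T)$ updates are necessary and sufficient for minimal regret.
\end{abstract}

\section{Introduction}

In the Linear Quadratic Regulator (LQR) problem, a controller steers the system $x_{t+1}=Ax_t+Bu_t+\eta_t$, with $x_t\in\R^{d_x}$ and $u_t\in\R^{d_u}$, and pays a quadratic cost in each round. The best long-run policy is a linear feedback $u_t=Kx_t$. A learner who lacks part of $(A,B)$ must estimate it along the way. Its regret is the extra cost accumulated over $T$ rounds.

Jedra and Proutiere \cite{JP22} proved logarithmic bounds on the expected regret in two scenarios. Their algorithm CEC($\mathcal T$) has regret $\widetilde O(d_x^2\log T)$ when $B$ is known. It has regret $\widetilde O(\mu^{-2}d_x(d_x+d_u)\log T)$ when $A$ is known and $\mu^2=\lambda_{\min}(KK^\top)>0$. Here $\widetilde O$ hides system norms and logarithms of the problem parameters. They regard the first bound as optimal in view of \cite{Lai86}, and conjecture that the second is optimal too. The distinctive feature of CEC($\mathcal T$) is its set $\mathcal T$ of update times, which may contain every round. Their bounds have the same order for $\mathcal T=\mathbb N$ and for $\mathcal T=\{2^k\}$, however, so they leave open whether frequent updates gain anything.

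{\bf Contributions.} We settle both questions. The results cover every affine parametrization of $(A,B)$ that is identifiable under the optimal feedback.
\begin{itemize}
\item[(i)] The minimal expected regret is $(c_\star+o(1))\log T$. The lower bound holds for every algorithm at almost every system. It also charges the algorithm for its squared distance to the certainty-equivalence input computed from all past data (Theorem \ref{th:min}).
\item[(ii)] The sharp scalings are $d_x\min(d_x,d_u)\log T$ when $B$ is known, and $\mu^{-2}d_xd_u\log T$ when $A$ is known (Proposition \ref{prop:dim}). For a single input, both bounds of \cite{JP22} can be improved by a factor $d_x$.
\item[(iii)] With epochs that grow by a factor $r$, the best constant is $c_\star(r-1)/\log r$ (Theorem \ref{th:epochs}). With $\beta\log T$ updates at freely chosen times, we obtain the exact trade-off between $\beta$ and the regret (Theorem \ref{th:frontier}).
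\end{itemize}

\section{Related Work}

When both matrices are unknown, the optimal regret has order $\sqrt T$ \cite{SF20}, and \cite{WJ21} gives exact asymptotics for one algorithm. A $\sqrt T$ lower bound also holds for known $A$ when the optimal policy is uninformative \cite{ZS21}. Polylogarithmic upper bounds under side information appear in \cite{CCK20,JP22,LRM24,VZL26}. Liu \cite{Liu26a,Liu26b} recently classified the minimax rates of affine families and proved $\Omega(\log T)$ lower bounds. These results give the order in $T$, but neither the constant nor its dependence on the dimensions.

Constants are known in more restricted settings. Lai \cite{Lai86} proved a Bayesian lower bound, and attained it, in a regression model with a square input matrix and no input cost. Guo \cite{Guo95} proved logarithm laws for minimum variance regulators. For the LQR, Ziemann and Sandberg \cite{ZS20} derived a logarithmic Cram\'er--Rao bound for unbiased linear policies. The form of $c_\star$, a cost Hessian paired with an inverse Fisher information, is familiar from that work and from the offline analysis of \cite{WSJ21}. Our converse requires neither unbiasedness nor linearity. It uses a Gaussian prior as a proof device, in the spirit of \cite{Lai86}. Its almost-everywhere form follows Rissanen's coding theorem \cite{Ris84}, and its extra term is an analogue of H\'ajek's convolution theorem \cite{Haj70}.

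Most regret analyses use $O(\log T)$ updates, at fixed times \cite{SF20,CCK20,Liu26a} or when a determinant doubles \cite{AS11}. The cost of doubling tricks in bandits is studied in \cite{BK18}. The advantage of threshold rules over periodic sampling, and the link with optimal stopping, come from event-triggered control and estimation of known systems \cite{AB02,RMB12}. We know of no earlier exact trade-off between updates and regret in the logarithmic regime of the online LQR.

\section{Preliminaries and Assumptions}

{\bf The model.} Let $\theta\mapsto(A_\theta,B_\theta)$ be a known injective affine map on $\R^p$. The two scenarios above are $\theta=A$ and $\theta=B$. The system is
\[
x_{t+1}=A_\theta x_t+B_\theta u_t+\eta_t,\qquad x_0=0,\quad u_0=0,
\]
with i.i.d.\ noise $\eta_t\sim\mathcal N(0,I)$. The cost of a round is $\|x_t\|_Q^2+\|u_t\|^2$, where $Q\succeq I$ and $\|x\|_Q^2=x^\top Qx$. For a stabilizable $\theta$, let $P$ solve the Riccati equation, and set
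\[
S=I+B_\theta^\top PB_\theta,\quad K=-S^{-1}B_\theta^\top PA_\theta,\quad L=A_\theta+B_\theta K,\quad \Sigma=\sum_{j\ge0}L^j(L^j)^\top .
\]
These matrices are smooth functions of $\theta$. Unless an argument is shown, they are evaluated at the true parameter, as is the derivative $\DK$ of the gain. The regret is $R_T=\sum_{t=1}^T(\|x_t\|_Q^2+\|u_t\|^2)-T\tr P$.

{\bf Algorithms.} A \emph{statistic at time $t$} is a measurable function of $x_0,\dots,x_t$ and of an independent random seed. It does not involve $\theta$. An algorithm is any sequence of statistics $(u_t)$. It may use fixed side information, such as a stabilizer, but not the horizon. A \emph{feedback algorithm} has the form
\[
u_t=K_tx_t+\nu_t,\qquad \nu_t=\Gamma_t\zeta_t,
\]
where the matrices $K_t,\Gamma_t$ are chosen at time $t$, before $\zeta_t\sim\mathcal N(0,I)$ is drawn. It makes an \emph{update} at time $t$ if $K_t\neq K_{t-1}$. We write $N_T$ for the number of updates up to time $T$.

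{\bf Least squares.} Define $Z(x,u)\in\R^{d_x\times p}$ by $A_\theta x+B_\theta u=A_0x+B_0u+Z(x,u)\theta$. With $Z_t=Z(x_t,u_t)$, the learner observes $y_t=x_{t+1}-A_0x_t-B_0u_t=Z_t\theta+\eta_t$. Under any algorithm, put
\[
V_t=I+\sum_{s<t}Z_s^\top Z_s,\qquad \hth_t=V_t^{-1}\sum_{s<t}Z_s^\top y_s,\qquad \hK_t=K(\hth_t).
\]
The gain and its derivative are set to zero at parameters that are not stabilizable.

{\bf The constant.} The Fisher information per round under the optimal feedback is
\[
\I=\E\big[Z(x,Kx)^\top Z(x,Kx)\big],\qquad x\sim\mathcal N(0,\Sigma).
\]
Let $\Theta$ be the open set of stabilizable parameters with $\I\succ0$. This last condition is automatic when $B$ is known. When $A$ is known, it is the condition $KK^\top\succ0$ of \cite{JP22}. For $\theta\in\Theta$, define the quadratic form $q$ on gains, the linear map $J$, and the symmetric matrix $\Lambda$ by
\begin{equation}\label{eq:cstar}
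q(Y)=\tr(SY\Sigma Y^\top),\qquad Jh=\DK[\I^{-1/2}h],\qquad \|h\|_\Lambda^2=q(Jh).
\end{equation}
The constant of interest is
\[
c_\star=\tr\Lambda .
\]
``Almost every'' refers to Lebesgue measure, and logarithms are natural.

\section{The Safeguarded Certainty-Equivalence Algorithm}

Our upper bounds use a variant of CEC($\mathcal T$), called SCE, whose update times may depend on the data. It takes a gain $K_\circ$ as input. We write $\Theta_\circ$ for the set of $\theta\in\Theta$ stabilized by $K_\circ$.

{\bf Update rule.} In round $t$, a statistic $i_t\in\{1,\dots,t\}$ selects the estimate in use. We require $i_t\ge t/\log t$ beyond some deterministic time. Updating in every round means $i_t=t$. A schedule $\mathcal T$ containing $1$ means $i_t=\max\{s\in\mathcal T:s\le t\}$.

{\bf Safeguard.} In a round $t$ of the period $[2^k,2^{k+1})$, SCE plays
\[
u_t=\begin{cases}
\hK_{i_t}x_t&\text{if }\lambda_{\min}(V_{2^k})\ge2^{k/2}\text{ and }\|(\hK_{i_s}-K_\circ)x_s\|\le s\text{ for all }s\in[2^k,t],\\
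K_\circ x_t+\zeta_t&\text{otherwise (the \emph{fallback}).}
\end{cases}
\]
The periods only determine how long a fallback lasts. They place no limit on updates.

\section{Regret Guarantees and Lower Bounds}

\subsection{The minimal expected regret}

\begin{theorem}\label{th:min}
(a) For every algorithm, almost every $\theta\in\Theta$, and every $M>0$,
\[
\E R_T\ \ge\ c_\star\log T+\E\min\{E_T,M\log T\}-o(\log T),
\]
where $E_T$ is the sum of $\|u_t-\hK_tx_t\|_S^2$ over $e^{\sqrt{\log T}}\le t\le T/4$.

(b) If $(i_t)$ is deterministic and $i_t/t\to1$, then SCE satisfies $\E R_T=(c_\star+o(1))\log T$ at every $\theta\in\Theta_\circ$.
\end{theorem}

A null set must be excluded in (a), since the fixed feedback $K(\theta_0)$ has bounded regret at $\theta_0$. Outside this set, an algorithm that attains $c_\star$ has $E_T/\log T\to0$ in probability. In this sense, certainty equivalence with up-to-date estimates is the only optimal design.

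\begin{proposition}\label{prop:dim}
For a constant $C$ that depends only on $\|P\|$ and $\|B\|$,
\[
c_\star\le C\,d_x\min(d_x,d_u)\quad(B\text{ known}),\qquad c_\star\le C\,d_xd_u/\mu^2\quad(A\text{ known}).
\]
In all dimensions, with $d_u\le d_x$ in the second case, the reverse inequalities hold with an absolute constant on nonempty open sets of systems with $\|P\|,\|B\|\le2$. In the second case, these sets contain systems with arbitrarily small $\mu$.
\end{proposition}

The condition $KK^\top\succ0$ forces $d_u\le d_x$. Thus the bound conjectured to be optimal in \cite{JP22} is sharp in $T$ and in $\mu$, and it is sharp in the dimensions exactly when $d_u\asymp d_x$. The bound $d_x^2\log T$ is also loose when $d_u\ll d_x$. This does not contradict \cite{Lai86}, where $B$ is square.

\subsection{The price of rare updates}

\begin{theorem}\label{th:epochs}
Let $\mathcal T=(t_k)$ be deterministic, with $t_1=1$ and $t_{k+1}/t_k\to r\in(1,\infty)$.

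(a) Fix a feedback algorithm. For almost every $\theta\in\Theta$ at which, almost surely, only finitely many updates fall outside $\mathcal T$,
\[
\liminf_{T\to\infty}\frac{\E R_T}{\log T}\ \ge\ \frac{r-1}{\log r}\,c_\star .
\]

(b) Under SCE with schedule $\mathcal T$, the ratio converges to this value at every $\theta\in\Theta_\circ$.
\end{theorem}

The finitely many exceptions in (a) accommodate safeguards such as that of CEC($\mathcal T$). No choice of estimator or exploration noise can recover the factor $1/\log2$ lost by doubling.

We now let the algorithm choose when to update. Let $W$ be a standard Brownian motion in $\R^p$, and let
\begin{equation}\label{eq:OU}
dX_s=\tfrac12X_s\,ds+dW_s,\qquad X_0=0 .
\end{equation}
This process describes, in logarithmic time, the normalized gap between the current estimate and the estimate in use. Define
\[
\psi(a)=\inf\big\{\E\|X_\tau\|_\Lambda^2:\ \E\tau=a\big\},\qquad c_\beta=\beta\,\psi(1/\beta).
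\]
The infimum is over bounded stopping times of $W$, which may also use an independent uniform variable $U$. Mixing two stopping times shows that $\psi$ is convex. It is finite, hence continuous on $(0,\infty)$, and $\psi(0)=0$.

\begin{theorem}\label{th:frontier}
Let $\beta>0$.

(a) Fix a feedback algorithm. For almost every $\theta\in\Theta$,
\[
\limsup_{T\to\infty}\frac{\E N_T}{\log T}\le\beta\quad\Longrightarrow\quad\liminf_{T\to\infty}\frac{\E R_T}{\log T}\ge c_\beta .
\]

(b) For every $\delta>0$, there is an update rule under which SCE satisfies, at almost every $\theta\in\Theta_\circ$,
\[
\limsup_{T\to\infty}\frac{\E N_T}{\log T}\le\beta\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\E R_T}{\log T}\le c_\beta+\delta .
\]
\end{theorem}

The value $c_\beta$ lies between two universal multiples of $c_\star$. To state them, let
\[
\Phi(v)=\int_0^1\frac{2\big(1-e^{-v(1-z^2)/2}\big)}{1-z^2}\,dz=v-\frac{v^2}6+\frac{v^3}{45}-\cdots,\qquad \rho(\beta)=\beta\,\Phi^{-1}(1/\beta).
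\]

\begin{proposition}\label{prop:frontier}
Suppose that $c_\star>0$, and let $\kappa=\|\Lambda\|/\tr\Lambda$. Then
\[
\max\Big\{\rho(\beta),\ \beta\big(e^{(1-\kappa/2)/\beta}-1\big)\Big\}\ \le\ \frac{c_\beta}{c_\star}\ \le\ \beta\big(e^{1/\beta}-1\big).
\]
If $\Lambda$ has rank one, then $c_\beta=\rho(\beta)c_\star$. Moreover, $\rho(\beta)>1$ for all $\beta$, and $\rho(\beta)\to\infty$ as $\beta\to0$.
\end{proposition}

At almost every system with $c_\star>0$, no feedback algorithm with $O(\log T)$ expected updates is therefore optimal. By Theorem \ref{th:min}(b), any budget that grows faster than $\log T$ suffices. The upper bound above is the cost of geometric epochs, which are thus nearly optimal when $\kappa$ is small. For the budget $\beta=1/\log2$ of the doubling trick, the best possible factor is $1.134\ldots$ in rank one, and it tends to $1.442\ldots$ as $\kappa\to0$.

\subsection{Outline of the analysis}

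{\bf Step 1. Comparison with the oracle.} An algorithm with logarithmic regret collects almost the same data as the optimal controller. Its least squares error is then that of the optimal controller, to first order (Appendix \ref{app:oracle}).

{\bf Step 2. Orthogonality.} At almost every $\theta$, no statistic is correlated with this error over many time scales. This gives Theorem \ref{th:min}(a) in Section \ref{sec:orth}, and Theorem \ref{th:epochs}(a) in Appendix \ref{app:lower}.

{\bf Step 3. Tracking.} The remaining regret is the cost of tracking $\hK_t$ by a piecewise constant gain. Appendix \ref{app:lower} bounds it from below by a verification argument. Appendix \ref{app:upper} proves all upper bounds, and Appendix \ref{app:const} evaluates the constants.

\section{Orthogonality at Almost Every System}\label{sec:orth}

In the proofs of the theorems, constants $C,c>0$ and $\alpha\in(0,1)$ may depend on $\theta$ and on other fixed quantities, but not on time. Write $\bar u_t=u_t-\nu_t$, with the convention $\nu_t=0$ in Theorem \ref{th:min}(a), and set
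\[
G_T=\sum_{t=1}^T\big(\|\bar u_t-Kx_t\|_S^2+\|\nu_t\|_S^2\big).
\]
By Lemma \ref{lem:regret}, it suffices to bound $\E G_T$ from below along powers of two. In the lower bounds we therefore take
\[
T=2^n,\qquad m=\big\lceil e^{\sqrt{\log T}}\big\rceil,\qquad \Omega=\{G_T\le M\log T\},
\]
for a fixed $M$. A bound holds \emph{on $\Omega$} if the probability that $\Omega$ occurs and the bound fails tends to zero.

We repeatedly use the exponential supermartingale bound. If $\mathcal M$ is a sum of conditionally centered Gaussian increments, with total conditional variance $v$, then
\begin{equation}\label{eq:mg}
\Pr(|\mathcal M|>a,\ v\le b)\le2e^{-a^2/(2b)} .
\end{equation}

\subsection{A generic tool: the posterior martingale}

\begin{lemma}\label{lem:post}
For each $T=2^n$ and $m\le t\le T$, let $a_t\in\R^p$ be a statistic at time $t$, possibly depending on $T$. Put
\begin{align*}
\mathcal M&=\sum_{t=m}^{T-1}\langle a_t,\hth_{t+1}-\hth_t\rangle+\langle a_T,\theta-\hth_T\rangle,\\
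v&=\sum_{t=m}^{T-1}a_t^\top(V_t^{-1}-V_{t+1}^{-1})a_t+a_T^\top V_T^{-1}a_T .
\end{align*}
Then $\Pr_\theta(|\mathcal M|>n^{3/4},\ v\le n^{5/4})\to0$ for almost every $\theta\in\R^p$.
\end{lemma}

\begin{proof}
Draw $\theta\sim\mathcal N(0,I)$. Whatever the algorithm, the law of $\theta$ given the seed and $x_0,\dots,x_t$ is $\mathcal N(\hth_t,V_t^{-1})$. Under the same conditioning, $V_{t+1}$ is known and $\hth_{t+1}-\hth_t\sim\mathcal N(0,V_t^{-1}-V_{t+1}^{-1})$. So \eqref{eq:mg} applies under the joint law, with $\theta$ revealed after time $T$. The prior average of the probability in the statement is thus at most $2e^{-n^{1/4}/2}$. This is summable in $n$. By Tonelli's theorem, the probabilities themselves are summable for almost every $\theta$.
\end{proof}

\begin{lemma}\label{lem:orth}
For $m\le t\le T$, let $b_t\in\R^p$ be a statistic at time $t$, and let $b_t=0$ for other $t$. Set $z_k=2^{-k/2}\sum_{2^k\le t<2^{k+1}}\|b_t\|$. For almost every $\theta\in\Theta$ and every $M$, if $\sum_kz_k^2\le C\log T$ on $\Omega$, then
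\[
\sum_{t=m}^T\langle b_t,\theta-\hth_t\rangle=o(\log T)\quad\text{on }\Omega .
\]
\end{lemma}

\begin{proof}
With $a_t=\sum_{s\le t}b_s$, the sum equals the variable $\mathcal M$ of Lemma \ref{lem:post}. Telescoping gives $v=\sum_{s,t}b_s^\top V_{\max(s,t)}^{-1}b_t$. On $\Omega$ we have $\|V_t^{-1}\|\le C/t$ for $m\le t\le T$, by Lemma \ref{lem:omega}. Hence
\[
v\le C\sum_{s,t}\frac{\|b_s\|\|b_t\|}{\max(s,t)}\le C\sum_{k,l}2^{-|k-l|/2}z_kz_l\le C\sum_kz_k^2\le Cn .
\]
Lemma \ref{lem:post} now gives $|\mathcal M|\le n^{3/4}$ on $\Omega$.
\end{proof}

\subsection{The tool at work: a Pythagorean inequality}

\begin{proposition}\label{prop:pyth}
Let $d_t=\bar u_t-\hK_tx_t$. For almost every $\theta\in\Theta$ and every $M$, on $\Omega$,
\[
G_T\ge c_\star\log T+\sum_{t=m}^T\|d_t\|_S^2-o(\log T).
\]
\end{proposition}

\begin{proof}
Let $e_t=(\hK_t-K)x_t$, so that $\bar u_t-Kx_t=d_t+e_t$. All sums run over $m\le t\le T$, and all bounds hold on $\Omega$. Lemma \ref{lem:omega} gives $\sum\|e_t\|_S^2=c_\star\log T+o(\log T)$. Since $\sum\|d_t+e_t\|_S^2\le G_T$, it follows that $\sum\|d_t\|^2\le C\log T$. It remains to prove that $\sum d_t^\top Se_t=o(\log T)$.

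By the same lemma and Taylor's formula, $\sum\|e_t-\DK[\hth_t-\theta]x_t\|^2=o(1)$. We may therefore replace $e_t$ by $\DK[\hth_t-\theta]x_t$. The cross term becomes a linear combination, with coefficients depending only on $\theta$, of the finitely many sums
\[
\sum_t (d_t)_i\,(x_t)_j\,(\theta-\hth_t)_l .
\]
Each factor $(d_t)_i(x_t)_j$ is a statistic at time $t$. By Cauchy--Schwarz and $\sum_{s\le t}\|x_s\|^2\le Ct$, the corresponding $z_k$ satisfy $\sum_kz_k^2\le C\sum\|d_t\|^2\le C\log T$. Lemma \ref{lem:orth} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:min}(a)]
Use Proposition \ref{prop:pyth} with $c_\star+M$ in place of $M$. With probability tending to one,
\[
G_T\ge c_\star\log T+\min\Big\{\sum_{t=m}^T\|d_t\|_S^2,\ M\log T\Big\}-o(\log T),
\]
because this inequality is trivial outside $\Omega$. The right side is $O(\log T)$ and $G_T\ge0$, so it also holds in expectation. For a general horizon $T$, apply it at the power of two $T'\in(T/4,T/2]$, and use Lemma \ref{lem:regret}.
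\end{proof}

\section{Conclusion}

In the logarithmic scenarios of \cite{JP22}, we have identified the minimal expected regret, its dependence on the dimensions, and the loss caused by a logarithmic budget of updates. The results give a quantitative reason to abandon geometric epochs. They are asymptotic in $T$ and assume Gaussian noise. Two natural questions remain: the size of the second-order term, and the minimal constant for other noise laws, where least squares need not be efficient.

\appendix

\section{Comparison with the Oracle}\label{app:oracle}

Fix $\theta\in\Theta$ and $\epsilon=1/20$. Events indexed by $t$ hold \emph{with overwhelming probability} (w.o.p.) if they fail with probability $O(t^{-k})$ for every $k$. The oracle trajectory is $x^\star_{t+1}=Lx^\star_t+\eta_t$, with $x_0^\star=0$. Put
\begin{gather*}
Z_t^\star=Z(x_t^\star,Kx_t^\star),\qquad M_t^\star=\sum_{s<t}Z_s^{\star\top}\eta_s,\qquad \xi_t=(t\I)^{-1}M^\star_t,\\
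g_t^\star=\I^{-1/2}Z_t^{\star\top}\eta_t,\qquad D_t=\sum_{s\le t}\|u_s-Kx_s\|^2\le2G_t .
\end{gather*}
Let $M_t$ and $g_t$ be defined like $M_t^\star$ and $g_t^\star$, with $Z$ in place of $Z^\star$. We have
\[
x_{t+1}-x^\star_{t+1}=L(x_t-x_t^\star)+B_\theta(u_t-Kx_t).
\]
Since $L$ is stable, this gives
\begin{equation}\label{eq:filter}
\sum_{s\le t+1}\|x_s-x_s^\star\|^2+\sum_{s\le t}\|Z_s-Z_s^\star\|^2\le CD_t .
\end{equation}

\begin{lemma}\label{lem:regret}
We have $\E G_T=\E\sum_{t\le T}\|u_t-Kx_t\|_S^2$. For large $T$ and $T'\le T/2$,
\[
(1-C\alpha^T)\,\E G_{T'}-C\ \le\ \E R_T\ \le\ \E G_T+C .
\]
\end{lemma}

\begin{proof}
The first claim follows from the conditional symmetry of $\nu_t$. By \eqref{eq:filter}, $\E R_T$ and $\E G_T$ are finite or infinite together, so assume both are finite. Completing the square with the Riccati equation gives
\begin{equation}\label{eq:square}
\E R_T=\E G_T+\tr P-\E\|x_{T+1}\|_P^2,
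\end{equation}
and hence the upper bound.

Let $P^{(j)}$ be the Riccati iterates started from zero. They satisfy $\|P-P^{(j)}\|\le C\alpha^j$. By dynamic programming, the last $h=T-T'$ rounds have expected cost at least $\E\|x_{T'+1}\|^2_{P^{(h)}}+\sum_{j<h}\tr P^{(j)}$. Together with \eqref{eq:square} at time $T'$, this yields
\[
\E R_T\ge\E G_{T'}-C\alpha^h\,\E\|x_{T'+1}\|^2-C .
\]
Finally, $\E\|x_{T'+1}\|^2\le C(1+\E G_{T'})$ by \eqref{eq:filter}, and $h\ge T/2$.
\end{proof}

\begin{lemma}\label{lem:oracle}
(i) Over any interval of $j$ rounds, the sums of $x_s^\star x_s^{\star\top}-\Sigma$, of $Z_s^{\star\top}Z_s^\star-\I$, of $g_s^\star$, and of $g_s^\star g_s^{\star\top}-I$ are $O(\sqrt j)$ in every $L^k$, uniformly in the interval.

(ii) As $j\to\infty$, the process $(j\I)^{-1/2}M^\star_{\lceil jv\rceil}$, $v\ge0$, converges to a standard Brownian motion in finite-dimensional distributions.

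(iii) Let $i_t\in[t/C,t]$ be deterministic, and let $\omega_t=\|\DK[\xi_{i_t}]x_t^\star\|_S^2$. Then $\E\omega_t=(c_\star+o(1))/i_t$. The sum of $\omega_t$ over any subinterval of $[1,T]$ has variance $O(\log T)$.
\end{lemma}

\begin{proof}
(i) The stacked states of an interval form a centered Gaussian vector whose covariance has bounded operator norm. Also, $\E x_s^\star x_s^{\star\top}=\Sigma+O(\alpha^s)$. The Hanson--Wright inequality gives the first two bounds. Both $g_s^\star$ and $g_s^\star g_s^{\star\top}-\I^{-1/2}Z_s^{\star\top}Z_s^\star\I^{-1/2}$ are martingale differences with bounded moments of every order. Burkholder's inequality gives the last two bounds.

(ii) This is the martingale central limit theorem, whose hypotheses follow from (i).

(iii) Let $j=i_t-\lceil\sqrt t\rceil$. By (i), replacing $M^\star_{i_t}$ with $M_j^\star$ changes $\E\omega_t$ by $O(t^{-5/4})$. We have $\E M_j^\star M_j^{\star\top}=j\I+O(1)$, and
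\begin{equation}\label{eq:cond}
\E[x_t^\star x_t^{\star\top}\mid\eta_0,\dots,\eta_{j-1}]=\Sigma+L^{t-j}(x_j^\star x_j^{\star\top}-\Sigma)(L^{t-j})^\top .
\end{equation}
The formula for the mean now follows from \eqref{eq:cstar}.

For $s\le t/2$, recompute $\omega_t$ with $\eta_0,\dots,\eta_{s-1}$ set to zero. The result is independent of $\omega_s$. In every $L^k$, this operation changes $M^\star_{i_t}$ by $O(\sqrt s)$ and $x_t^\star$ by $O(\alpha^{t-s})$. It therefore changes $\omega_t$ by $O(t^{-1}\sqrt{s/t})$ in $L^2$. Since $\omega_s$ is $O(1/s)$ in $L^2$,
\[
|\mathrm{Cov}(\omega_s,\omega_t)|\le Cs^{-1/2}t^{-3/2}.
\]
For $t/2<s\le t$, the same bound follows from Cauchy--Schwarz. Summing over $s\le t\le T$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:compare}
Under any algorithm, w.o.p., the inequality $D_t\le t^\epsilon$ implies
\begin{gather*}
\max_{s\le t}\big(\|x_s\|^2+\|Z_s\|^2+\|\eta_s\|^2\big)\le Ct^\epsilon,\qquad \sum_{s\le t}\|x_s\|^2\le Ct,\\
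\|V_t-t\I\|\le Ct^{1/2+\epsilon},\qquad \|\xi_t\|+\|\hth_t-\theta\|\le Ct^{-1/2+\epsilon},\\
\|\hth_t-\theta-\xi_t\|+\|\hK_t-K-\DK[\xi_t]\|\le Ct^{-1+2\epsilon}.
\end{gather*}
\end{lemma}

\begin{proof}
The first three bounds hold for the oracle, by Gaussian tails and Lemma \ref{lem:oracle}(i). They transfer to the algorithm by \eqref{eq:filter} and Cauchy--Schwarz. In particular, $V_t^{-1}=(t\I)^{-1}+O(t^{-3/2+\epsilon})$.

Next, $\hth_t-\theta=V_t^{-1}(M_t-\theta)$. Lemma \ref{lem:oracle}(i) gives $\|M_t^\star\|\le t^{1/2+\epsilon}$ w.o.p. When $D_t\le t^\epsilon$, each coordinate of $M_t-M_t^\star$ has total conditional variance at most $Ct^\epsilon$. By \eqref{eq:mg}, w.o.p.\ we then have $\|M_t-M_t^\star\|\le t^\epsilon$. This proves the bounds on $\xi_t$ and $\hth_t$. The bound on $\hK_t$ follows by Taylor's formula.
\end{proof}

\begin{lemma}\label{lem:omega}
On $\Omega$, the bounds of Lemma \ref{lem:compare} hold for all $\sqrt m\le t\le T$. Moreover, for deterministic $i_t\in[t/C,t]$ and any deterministic interval $\mathcal J\subset[m,T]$, on $\Omega$,
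\[
\sum_{t\in\mathcal J}\|(\hK_{i_t}-K)x_t\|_S^2=c_\star\sum_{t\in\mathcal J}\frac1{i_t}+o(\log T).
\]
\end{lemma}

\begin{proof}
For large $T$ and $\sqrt m\le t\le T$, the event $\Omega$ implies $D_t\le2M\log T\le t^\epsilon$. A union bound gives the first claim. With \eqref{eq:filter}, it follows that
\[
\sum_{t=m}^T\big\|(\hK_{i_t}-K)x_t-\DK[\xi_{i_t}]x_t^\star\big\|^2\le C\sum_{t\ge m}t^{-2+5\epsilon}+Cm^{-1+2\epsilon}\log T=o(1).
\]
Now apply Lemma \ref{lem:oracle}(iii) and Chebyshev's inequality.
\end{proof}

\section{Lower Bounds under Rare Updates}\label{app:lower}

We keep the conventions of Section \ref{sec:orth}.

\subsection{Proof of Theorem \ref{th:epochs}(a)}

All sums over $k$ concern the epochs $[t_k,t_{k+1})$ contained in $[m,T]$. There are $(1+o(1))\log T/\log r$ of them. With probability tending to one, $K_t$ is constant on each. By Lemma \ref{lem:oracle}(i) and \eqref{eq:filter}, on $\Omega$, uniformly in $k$ and in the matrix $Y$,
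\[
\sum_{t_k\le t<t_{k+1}}\|Yx_t\|_S^2=(r-1+o(1))\,t_k\,q(Y).
\]
Apply this first with $Y=K_{t_k}-K$, and then with $Y=\hK_{t_k}-K$ together with Lemma \ref{lem:omega}. On $\Omega$, we obtain
\begin{gather*}
G_T\ge(r-1-o(1))\sum_kt_k\,q(K_{t_k}-K),\\
\sum_kt_k\,q(\hK_{t_k}-K)=\frac{c_\star\log T}{\log r}+o(\log T).
\end{gather*}
In particular, $\sum_kt_k\|K_{t_k}-\hK_{t_k}\|^2\le C\log T$.

Split $K_{t_k}-K=(K_{t_k}-\hK_{t_k})+(\hK_{t_k}-K)$ and expand $q$. Up to $o(\log T)$, the cross term is a fixed linear combination of the sums
\[
\sum_kt_k\,(K_{t_k}-\hK_{t_k})_{ij}\,(\theta-\hth_{t_k})_l .
\]
Each dyadic interval contains boundedly many $t_k$. Hence the hypothesis of Lemma \ref{lem:orth} holds, and these sums are $o(\log T)$. Therefore $G_T\ge(c_\star(r-1)/\log r-o(1))\log T$ on $\Omega$. For large $M$, the same bound is trivial outside $\Omega$. Take expectations and use Lemma \ref{lem:regret}. \qed

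\subsection{Proof of Theorem \ref{th:frontier}(a)}

Equip the space of gains with the Frobenius inner product. Let $Y_t=\sqrt t\,(\hK_t-K_t)$, which is a statistic at time $t$. With $(\mathsf e_i)$ the standard basis of $\R^p$, define
\[
\mathcal AF(y)=\tfrac12\langle y,\nabla F(y)\rangle+\tfrac12\sum_{i=1}^p\nabla^2F(y)[J\mathsf e_i,J\mathsf e_i].
\]
For each integer radius, choose a countable $C^2$-dense subset of the $C^3$ functions supported in the ball of that radius. Let $\mathcal C$ be the union of these subsets. It does not depend on $\theta$. Write $\osc F=\sup F-\inf F$. In this proof, $\Omega$ also includes the event $N_T\le M\log T$.

\medskip
\underline{\bf Step 1:} (Averaging.) Let $\phi$ be a bounded, Lipschitz, matrix-valued function on gains that is constant along rays outside a bounded set. We claim that, on $\Omega$, for $\phi$ of the appropriate size,
\begin{equation}\label{eq:avg}
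\begin{split}
\sum_{t=m}^{T-1}\frac1t\tr\big(\phi(Y_t)(x_tx_t^\top-\Sigma)\big)&=o(\log T),\\
\sum_{t=m}^{T-1}\frac1t\tr\big(\phi(Y_t)(g_tg_t^\top-I)\big)&=o(\log T).
\end{split}
\end{equation}
Let $\Delta_t=\hth_{t+1}-\hth_t=V_{t+1}^{-1}Z_t^\top(\eta_t+Z_t(\theta-\hth_t))$. By Lemma \ref{lem:omega},
\begin{equation}\label{eq:inc}
\|\Delta_t\|\le Ct^{-1+\epsilon},\qquad \Delta_t=t^{-1}\I^{-1/2}g_t+O(t^{-3/2+2\epsilon}).
\end{equation}

Cut $[m,T)$ into consecutive blocks of the form $[s,s+\lceil s^{1/4}\rceil)$. The last, incomplete block contributes $o(1)$. On a complete block, the sum of $\|x_t-x_t^\star\|^2+\|g_t-g_t^\star\|^2$ is $O(s^{2\epsilon})=o(s^{1/4})$. By Lemma \ref{lem:oracle}(i) and a union bound, the block averages of $x_tx_t^\top$ and $g_tg_t^\top$ therefore tend to $\Sigma$ and $I$, uniformly over the blocks.

The blocks containing an update contribute $O(m^{-3/4}\log T)=o(1)$ in total. On any other block, \eqref{eq:inc} gives $Y_t=\sqrt{t/s}\,Y_s+O(s^{-1/4+\epsilon})$, so $\phi(Y_t)=\phi(Y_s)+o(1)$ uniformly. Such a block contributes $o(1)$ times its sum of $1/t$. This proves \eqref{eq:avg}.

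\medskip
\underline{\bf Step 2:} (A discrete It\^o formula.) We claim that for almost every $\theta\in\Theta$ and every $F\in\mathcal C$, on $\Omega$,
\begin{equation}\label{eq:ito}
\sum_{t=m}^{T-1}\frac{\mathcal AF(Y_t)}t\le N_T\osc F+o(\log T).
\end{equation}
Let $Y'_{t+1}=\sqrt{t+1}\,(\hK_{t+1}-K_t)$. It equals $Y_{t+1}$ unless an update occurs at time $t+1$. Thus
\[
\sum_{t=m}^{T-1}\big(F(Y'_{t+1})-F(Y_t)\big)\le(N_T+1)\osc F .
\]
Since $F$ has compact support, all terms in the expansion below vanish unless $\|Y_t\|\le C$. In that case, by \eqref{eq:inc},
\begin{align*}
Y'_{t+1}-Y_t&=\frac{Y_t}{2t}+\sqrt t\,\DK(\hth_t)[\Delta_t]+O(t^{-3/2+2\epsilon})\\
&=t^{-1/2}Jg_t+O(t^{-1+2\epsilon}).
\end{align*}
Insert the first expression in the linear term of Taylor's formula, and the second in the quadratic term. This gives
\[
F(Y'_{t+1})-F(Y_t)=\frac{\langle Y_t,\nabla F(Y_t)\rangle+\nabla^2F(Y_t)[Jg_t,Jg_t]}{2t}+\langle a_t,\Delta_t\rangle+O(t^{-3/2+3\epsilon}),
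\]
where $a_t$ is defined by $\langle a_t,h\rangle=\sqrt t\,\langle\nabla F(Y_t),\DK(\hth_t)[h]\rangle$. The remainders are summable. By \eqref{eq:avg}, the fractions sum to $\sum_t\mathcal AF(Y_t)/t+o(\log T)$.

The vector $a_t$ is a statistic at time $t$, and $\|a_t\|^2\le Ct$ on $\Omega$. Set $a_T=0$. Summation by parts bounds the variance in Lemma \ref{lem:post} by
\[
C\sum_{t=m}^{T-1}t\,\tr(V_t^{-1}-V_{t+1}^{-1})\le C\log T .
\]
Hence $\sum_t\langle a_t,\Delta_t\rangle=o(\log T)$ on $\Omega$, for almost every $\theta$. As $\mathcal C$ is countable, \eqref{eq:ito} follows.

\medskip
\underline{\bf Step 3:} (A verification function.) Let $\gamma\ge0$ be a subgradient of $\psi$ at $1/\beta$, and let $\ell=\gamma/\beta-\psi(1/\beta)\ge0$. Then
\begin{equation}\label{eq:dual}
c_\beta=\gamma-\beta\ell,\qquad \E\|X_\tau\|_\Lambda^2-\gamma\E\tau\ge-\ell\quad\text{for all bounded }\tau .
\end{equation}
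We show that for each $\delta>0$ there are $F\in\mathcal C$ and $\bar q<\infty$ with
\begin{equation}\label{eq:sub}
\osc F\le\ell+\delta,\qquad \mathcal AF+\min(q,\bar q)+c_\star\ge\gamma-\delta .
\end{equation}

Let $\mathcal L=\frac12(x\cdot\nabla+\sum_i\partial_i^2)$ and $(\mathsf P_s)$ be the generator and semigroup of \eqref{eq:OU}. Set
\[
w(x)=\|x\|_\Lambda^2+c_\star-\gamma,\qquad f(x)=\inf_\tau\E_x\int_0^\tau w(X_s)\,ds\le0 .
\]
Since $\mathcal L\|x\|_\Lambda^2=\|x\|_\Lambda^2+c_\star$, Dynkin's formula and \eqref{eq:dual} give $f(0)\ge-\ell$.

We next show that $f(x)\ge f(0)$. Work in an orthonormal eigenbasis of $\Lambda$. Drive the $i$-th coordinate of a copy $X'$, started at $x$, by $-dW^i$ until it meets $X^i$, and by $dW^i$ afterwards. Before the meeting time, $X'^i+X^i=x_ie^{s/2}$ and $X'^i-X^i$ both have the sign of $x_i$. So $|X'^i|\ge|X^i|$ at all times, and $w(X'_s)\ge w(X_s)$. Every stopping time of $X'$ is a stopping time of $W$. Therefore $-\ell\le f\le0$.

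For fixed $\tau$, the expectation defining $f$ is continuous in $x$. Hence $f$ is Borel, and it is the infimum over a countable set of stopping times that includes $\tau=0$. Wait for a time $s$, then use the best of the first $j$ of these stopping times, and let $j\to\infty$. This gives $f\le\mathsf P_sf+\int_0^s\mathsf P_vw\,dv$. Apply $\mathsf P_h$ for some $h>0$, divide by $s$, and let $s\to0$:
\[
\mathcal L\mathsf P_hf\ge-\mathsf P_hw=\gamma-e^h(\|x\|_\Lambda^2+c_\star).
\]
The function $\tilde f=e^{-h}\mathsf P_hf$ is smooth, with bounded derivatives and values in $[-\ell,0]$. It satisfies $\mathcal L\tilde f+\|x\|_\Lambda^2+c_\star\ge e^{-h}\gamma$. It is also invariant under translations by $\ker\Lambda=\ker J$.

Choose a linear map $\Pi$ such that $J\Pi$ is the $q$-orthogonal projection onto the range of $J$, and put $F_0=\tilde f\circ\Pi$. Then $F_0(y+Jv)=\tilde f(\Pi y+v)$, so $\mathcal AF_0(y)=\mathcal L\tilde f(\Pi y)$. Also $q(y)\ge\|\Pi y\|_\Lambda^2$. Thus
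\[
\mathcal AF_0+q+c_\star\ge e^{-h}\gamma .
\]
Multiply $F_0$ by $\chi(y/j)$, where $\chi$ is a smooth cutoff with values in $[0,1]$ that equals one on the unit ball. The product $F_1$ satisfies $|\mathcal AF_1(y)|\le C(1+\|y\|_F)$, uniformly in $j\ge1$, whereas $q(y)\ge\|y\|_F^2$. So $F_1$ satisfies the last display when $j$ is large. Take $h$ small, and approximate $F_1$ by some $F\in\mathcal C$. Since $\mathcal AF$ is bounded, $q$ can be truncated at a large level $\bar q$. This proves \eqref{eq:sub}.

\medskip
\underline{\bf Step 4:} (Conclusion.) Here $d_t=-Y_tx_t/\sqrt t$. Use Proposition \ref{prop:pyth}, then \eqref{eq:avg} with $\phi(y)=y^\top Sy\min(1,\bar q/q(y))$, then \eqref{eq:sub} and \eqref{eq:ito}. On $\Omega$,
\begin{align*}
G_T&\ge\sum_{t=m}^{T-1}\frac{c_\star+\min(q(Y_t),\bar q)}t-o(\log T)\\
&\ge(\gamma-\delta)\log T-(\ell+\delta)N_T-o(\log T).
\end{align*}
If $M\ge\gamma\max(1,1/\delta)$, the resulting lower bound on the nonnegative variable $G_T+(\ell+\delta)N_T$ is trivial outside $\Omega$. Taking expectations gives
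\[
\liminf_{T\to\infty}\frac{\E G_T}{\log T}\ge\gamma-\delta-(\ell+\delta)\beta .
\]
Let $\delta\to0$, and use \eqref{eq:dual} and Lemma \ref{lem:regret}. \qed

\section{Upper Bounds}\label{app:upper}

\subsection{The safeguard and deterministic schedules}

\begin{lemma}\label{lem:safe}
Let $\theta\in\Theta_\circ$. Under SCE with any update rule, w.o.p.\ the fallback is not used at time $t$, and $D_t\le t^\epsilon$. Moreover,
\[
\E\big\|u_t-Kx_t-\DK[\xi_{i_t}]x_t^\star\big\|^2=O(t^{-3/2}).
\]
\end{lemma}

\begin{proof}
\underline{\bf Step 1:} (Polynomial growth.) In both modes, $\|u_t-K_\circ x_t\|\le t+\|\zeta_t\|$. Since $K_\circ$ is stabilizing,
\begin{equation}\label{eq:poly}
\|x_t\|+\|u_t\|\le C\Big(t+\max_{s\le t}\big(\|\eta_s\|+\|\zeta_s\|\big)\Big).
\end{equation}
The maximum is at most $\log t$ w.o.p., and then $\log\det V_t=O(\log t)$. Theorem 1 of \cite{APS11}, applied to the noise coordinates one at a time, states that
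\[
\|M_t\|^2_{V_t^{-1}}\le\log\det V_t+2\log(1/\delta)
\]
with probability at least $1-\delta$. Hence $\|\hth_t-\theta\|_{V_t}\le\log t$ w.o.p. The bounds in Steps 2 and 3 also hold w.o.p.

\underline{\bf Step 2:} (Consistency.) Suppose that the eigenvalue test fails in period $k$, so that the whole period uses the fallback. In its second half, $(x_t,u_t)$ is exponentially close to the Gaussian process obtained by using the fallback in every round. The stationary covariance of that process is nonsingular, and the parametrization is injective. By Hanson--Wright, the period adds at least $c2^kI$ to $V_t$.

Whether the test fails or not, we get $\lambda_{\min}(V_{2^{k+1}})\ge2^{k/2}$. So $\lambda_{\min}(V_t)\ge\sqrt t/2$. With Step 1 and $i_t\ge t/\log t$, this gives $\|\hK_{i_t}-K\|\le t^{-1/5}$.

\underline{\bf Step 3:} (Commitment.) The mode changes at most three times in $[t/2,t]$. Outside the fallback, the closed-loop matrices are $L+o(1)$, and they are uniform strict contractions for $\|\cdot\|_P$. In the fallback, the closed-loop matrix is fixed and stable. So the transition matrix from $s\in[t/2,t]$ to $t$ has norm at most $C\alpha^{t-s}$. With \eqref{eq:poly}, we obtain $\|x_t\|\le C\log t$. The input test is thus passed, and each period uses a single mode.

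In a period without fallback, $\|u_t-Kx_t\|\le Ct^{-1/5}\log t$. Then $Z_t-Z_t^\star=o(1)$ uniformly over its second half. As $\I\succ0$, such a period also adds at least $c2^kI$ to $V_t$. Therefore $\lambda_{\min}(V_t)\ge ct$, and the eigenvalue test is passed too. Step 1 and the stability of $L$ now give
\begin{equation}\label{eq:close}
\|u_t-Kx_t\|+\|x_t-x_t^\star\|\le Ct^{-1/2}\log^3t .
\end{equation}

\underline{\bf Step 4:} (Conclusion.) Use \eqref{eq:poly} for rounds $s\le t^{\epsilon/4}$, and \eqref{eq:close} for later rounds. This shows that $D_t\le t^\epsilon$ w.o.p. By Lemma \ref{lem:compare} and \eqref{eq:close}, the vector in the statement has norm at most $t^{-3/4}$ w.o.p. Its fourth moment grows polynomially, by \eqref{eq:poly} and Lemma \ref{lem:oracle}(i). The exceptional event therefore contributes $O(t^{-k})$ for every $k$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:min}(b) and \ref{th:epochs}(b)]
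By Lemmas \ref{lem:safe} and \ref{lem:oracle}(iii),
\[
\E\|u_t-Kx_t\|_S^2=(c_\star+o(1))/i_t .
\]
The sum $\sum_{t\le T}1/i_t$ is equivalent to $\log T$ in the first case, and to $(r-1)\log T/\log r$ in the second. Lemma \ref{lem:regret} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:frontier}(b)}

\underline{\bf Step 1:} (A rule near a given system.) Fix $\theta_0\in\Theta_\circ$. By continuity of $\psi$, there is a bounded stopping time $\tau$ such that, at $\theta_0$,
\begin{equation}\label{eq:tau}
\E\tau>1/\beta,\qquad \E\|X_\tau\|_\Lambda^2/\E\tau<c_\beta+\delta .
\end{equation}
Round $\tau$ up to a fine grid. Approximate the finitely many resulting stopping events by cylinder events, and refine the grid to contain their times. Since $\sup_{s\le C}\|X_s\|^2$ is integrable, \eqref{eq:tau} survives. We may thus assume that $\tau\in\{h,2h,\dots,\bar\tau\}$, and that each event $\{\tau=jh\}$ is a finite union of rectangles in $(U,X_h,\dots,X_{jh})$.

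Let $H$ be a multiple of $h$. The rule acts only at the grid times $\lceil e^{jh}\rceil$. A cycle begins at a grid time $i$, where the rule selects the estimate $\hth_i$ and draws a fresh $U$. At the following grid times $t$, it feeds $V_t^{1/2}(\hth_t-\hth_i)$ to $\tau$ in place of $X_h,X_{2h},\dots$. A new cycle begins when $\tau$ stops, and also at each time $\lceil e^{kH}\rceil$. In particular, $i_t\ge t/C$.

\medskip
\underline{\bf Step 2:} (Its performance.) Fix any $\theta\in\Theta_\circ$, and consider the window $[e^{kH},e^{(k+1)H})$ as $k\to\infty$. By Lemma \ref{lem:oracle}(ii), the vectors $e^{kH/2}\I^{1/2}\xi_{\lceil e^{kH+s}\rceil}$, for $s\in\{0,h,\dots,H\}$, converge jointly in law to a centered Gaussian process $\Xi_s$ with covariance $e^{-\max(s,s')}I$. We can represent it as
\[
\Xi_s=-\int_s^\infty e^{-v/2}\,dW_v .
\]
By Lemmas \ref{lem:compare} and \ref{lem:safe}, the vectors fed to the rule converge jointly to
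\[
\bar X_s=e^{s/2}(\Xi_s-\Xi_{\sigma(s)}),
\]
where $\sigma(s)$ is the start of the current cycle. This is the diffusion \eqref{eq:OU}, reset to zero at the start of each cycle. The decisions converge too, because the boundaries of the rectangles have probability zero.

Between consecutive grid times $t'<t''$, the index $i_t$ is constant and known at time $t'$. By Lemma \ref{lem:safe} and \eqref{eq:cond}, the expected increase of $G$ over that interval is $(t''-t')\,\E q(\DK[\xi_{i_{t'}}])+o(1)$. Lemma \ref{lem:oracle}(i) provides uniform integrability. The expected increase over the window therefore tends to
\[
\E\int_0^He^s\|\Xi_{\sigma(s)}\|_\Lambda^2\,ds=\E\int_0^H\big(c_\star+\|\bar X_s\|_\Lambda^2\big)\,ds .
\]
The equality holds because $\Xi_s$ is centered and independent of $\bar X_s$.

Let $N$ be the number of cycles of the limit process that start in $[0,H)$, and let the last one run to completion. By Dynkin's formula, a complete cycle contributes $\E\|X_\tau\|_\Lambda^2$ to the last integral. Wald's identity gives $\E N\le(H+\bar\tau)/\E\tau$, and bounds the expected integral by $\E N\cdot\E\|X_\tau\|_\Lambda^2$. The fallback adds $O(1)$ expected updates in total, by Lemma \ref{lem:safe}. Summing over windows,
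\[
\limsup_{T\to\infty}\frac{\E N_T}{\log T}\le\frac{1+\bar\tau/H}{\E\tau},\qquad
\limsup_{T\to\infty}\frac{\E R_T}{\log T}\le\Big(1+\frac{\bar\tau}H\Big)\frac{\E\|X_\tau\|_\Lambda^2}{\E\tau}.
\]
For large $H$, these bounds are smaller than $\beta$ and $c_\beta+\delta$ at $\theta_0$.

The first bound does not depend on $\theta$, and the second is continuous in $\theta$. By rotational invariance, $c_\beta$ is a function of the eigenvalues of $\Lambda$. This function is nondecreasing in each eigenvalue and positively homogeneous, hence lower semicontinuous. So both inequalities persist on an open ball around $\theta_0$.

\medskip
\underline{\bf Step 3:} (A single rule.) Cover $\Theta_\circ$ by countably many such balls $\mathcal B_1,\mathcal B_2,\dots$. In round $t$, find the first ball that contains $\hth_t$, and use the index $i_t$ that its rule produces from the observed data. If there is no such ball, or if this index is below $t/\log t$, take $i_t=t$.

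Let $\theta\in\Theta_\circ$ lie on the boundary of no $\mathcal B_j$, which excludes a null set. By Lemmas \ref{lem:compare} and \ref{lem:safe}, w.o.p.\ the selected ball is the first one that contains $\theta$. The exceptional events contribute $O(1)$ to $\E N_T$ and, by \eqref{eq:poly}, to $\E G_T$. Step 2 therefore applies to the combined rule. \qed

\section{Evaluation of the Constants}\label{app:const}

\begin{proof}[Proof of Proposition \ref{prop:dim}]
Differentiate the identities $K=-B^\top PL$ and $P=Q+K^\top K+L^\top PL$ in a direction $(\dot A,\dot B)$. With $E=\dot A+\dot BK$, we get
\begin{equation}\label{eq:dK}
\begin{split}
\dot P&=\sum_{j\ge0}(L^j)^\top(E^\top PL+L^\top PE)L^j,\\
S\dot K&=-\dot B^\top PL-B^\top PE-B^\top\dot PL .
\end{split}
\end{equation}
Since $Q\succeq I$, we have $\|K\|^2\le\|P\|$ and $\|L^j\|^2\le\|P\|(1-1/\|P\|)^j$. Hence $q(\dot K)\le C(\|\dot A\|_F^2+\|\dot B\|_F^2)$, where $C$ depends only on $\|P\|$ and $\|B\|$. In both scenarios, this reads $\Lambda\preceq C\I^{-1}$.

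When $B$ is known, $\I$ is the form $\tr(\dot A\Sigma\dot A^\top)$, so $\I\succeq I$. The rank of $\Lambda$ is at most $\min(d_x^2,d_xd_u)$, which gives the first upper bound. When $A$ is known, $\I$ is the form $\tr(\dot BK\Sigma K^\top\dot B^\top)$. Then $\tr\I^{-1}=d_x\tr\big((K\Sigma K^\top)^{-1}\big)\le d_xd_u/\mu^2$, which gives the second.

For the reverse inequalities, take $Q=I$. When $B$ is known, let all its $\min(d_x,d_u)$ singular values equal $b$, and consider $A=0$. Then $P=\Sigma=I$, $K=0$, $L=0$, and $\dot K=-S^{-1}B^\top\dot A$. Thus
\[
c_\star=d_x\min(d_x,d_u)\,\frac{b^2}{1+b^2},
\]
and we take $b=1$. (For $d_u=d_x$ and $b\to\infty$, this recovers the constant $d_x^2$ of \cite{Lai86}.)

When $A$ is known, let $A=I/2$, and let all $d_u$ singular values of $B$ equal $b\le b_0$, where $b_0$ is a small absolute constant. The constants in this paragraph are absolute. Comparison with the zero input gives $I\preceq P\preceq\frac43I$. Hence $\|K\|\le Cb$ and $\sigma_{\min}(L)\ge1/4$. From $K=-B^\top PL$ we get $b/4\le\mu\le Cb$. In the formula \eqref{eq:dK} for $S\dot K$, the first term has Frobenius norm at least $\|\dot B\|_F/4$, and the other two are $O(b^2)\|\dot B\|_F$. So $q(\dot K)\ge c\|\dot B\|_F^2$, while $\I\preceq Cb^2I$. It follows that
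\[
c_\star\ge c\,d_xd_u/b^2\ge c'\,d_xd_u/\mu^2 .
\]

By continuity, both lower bounds extend to neighborhoods of these systems after halving the constants.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:frontier}]
The deterministic time $\tau=1/\beta$ has $\E\|X_\tau\|_\Lambda^2=(e^{1/\beta}-1)c_\star$. This is the upper bound.

The derivative $\Phi'(v)=\int_0^1e^{-v(1-z^2)/2}dz$ decreases strictly from $1$ to $0$, and $\Phi(v)\to\infty$ as $v\to\infty$. So $\Phi$ is a concave increasing bijection of $[0,\infty)$, with $\Phi(v)<v$ for $v>0$ and $\Phi(v)/v\to0$. The two claims on $\rho$ follow.

The function $\varphi(x)=\Phi(x^2)$ satisfies $\varphi'(x)=2e^{-x^2/2}\int_0^xe^{y^2/2}dy$, hence $\frac12(x\varphi'+\varphi'')=1$. Let $X^i$ be a coordinate of $X$ in an orthonormal eigenbasis of $\Lambda$. Dynkin's formula and Jensen's inequality give
\[
\E\tau=\E\Phi\big((X_\tau^i)^2\big)\le\Phi\big(\E(X_\tau^i)^2\big).
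\]
Weighting the coordinates by the eigenvalues yields $\psi(a)\ge c_\star\Phi^{-1}(a)$, that is, $c_\beta\ge\rho(\beta)c_\star$.

If $\Lambda$ has rank one, let $X^i$ be the coordinate of its nonzero eigenvalue, and let $\tau$ be the first time at which $(X^i)^2=\Phi^{-1}(a)$. The identity above shows that $\E\min(\tau,j)\to a$ as $j\to\infty$, while $\E\|X_{\min(\tau,j)}\|_\Lambda^2\le c_\star\Phi^{-1}(a)$. Equality follows from the continuity of $\psi$.

Finally, let $z(x)=\|x\|_\Lambda^2/c_\star$. Then $\mathcal Lz=1+z$ and $\|\nabla z\|^2\le4\kappa z$, so
\[
\mathcal L\log(1+z)=1-\frac{\|\nabla z\|^2}{2(1+z)^2}\ge1-\frac\kappa2 .
\]
Dynkin's formula and Jensen's inequality give $(1-\kappa/2)\E\tau\le\log(1+\E z(X_\tau))$. This is the remaining lower bound.
\end{proof}

\end{document}
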